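# Helix: One Sampling Order for All Tucker Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cross scheme of Zhang (2019) recovers a low Tucker rank tensor from as many entries as it has degrees of freedom, but the rank is needed to choose those entries. We ask whether the same sample size can be reached when the entries are chosen without knowing the rank. A Cross cannot do this, and loses a polynomial factor. We propose a deterministic scheme, Helix, which reads the tensor along its wrapped diagonal. If the dimensions are pairwise coprime, then for every Tucker rank at once, the first $D$ entries determine a generic tensor up to finitely many choices, where $D$ is its number of degrees of freedom. For cubical tensors, and under a mild shape condition in general, we construct one ordering whose first $(1+o(1))D$ entries determine both the tensor and its rank, uniformly over all ranks. For $p\times p\times p$ tensors and budgets $n=o(p^{3/2})$, a sweep of small linear systems recovers every generic tensor with $D\le n$ from the same $(1+o(1))n$ entries. The results concern noiseless observations and extend to every fixed order.

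## 1. Introduction

When a tensor is too large or too expensive to measure in full, one may measure a few entries and use low-rank structure to infer the others. A tensor of size $p_1\times\cdots\times p_d$ and Tucker rank $r=(r_1,\dots,r_d)$ has

$$
D(r)=\prod_{t=1}^d r_t+\sum_{t=1}^d r_t(p_t-r_t)
$$

degrees of freedom, and a generic tensor cannot be determined from fewer entries.

Uniform random sampling does not attain this count for all ranks. For a $p\times p\times p$ tensor of bounded rank, it needs order $p\log p$ entries just to meet every slice. The usual polynomial-time guarantees require about $p^{3/2}$ entries (Barak and Moitra, 2016; Xia and Yuan, 2019; see also Li and Ng, 2026). Designed sampling does better. Zhang (2019) showed that an $r_1\times\cdots\times r_d$ *body*, together with $r_t$ fibers, or *arms*, in each mode $t$, permits exact recovery from $D(r)$ entries. His recovery algorithm can estimate the rank. The design, however, is minimal only when it has been sized with the true rank.

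For matrices this causes no difficulty. Read the first row and column, then the second row and column, and so on. Whatever the rank is, a generic matrix is determined as soon as the count reaches its degrees of freedom. Tucker ranks are only partially ordered. The ranks $(k,k,1)$, $(k,1,k)$ and $(1,k,k)$ have the same cost in a cubical tensor, yet call for different bodies and different arms.

This paper studies the following question: *is there one order of reading the entries that is sample-optimal for all Tucker ranks simultaneously?* Such an order would let an experimenter spend a budget without deciding how to divide it among the modes. We answer the question with the *Helix* scheme. For order three, the results are as follows.

1. If $p_1,p_2,p_3$ are pairwise coprime, read the entries $(\ell \bmod p_1,\ell \bmod p_2,\ell \bmod p_3)$ for $\ell=1,2,\dots$. For every $r$, the first $D(r)$ entries leave only finitely many completions of a generic rank-$r$ tensor (Theorem 1).
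2. For $p\times p\times p$ tensors there is one ordering whose first $(1+O(p^{-1/3}))D(r)$ entries identify a generic tensor and its rank uniquely, for every $r$. For bounded rank, $D(r)+O(1)$ entries suffice (Theorem 5).
3. Given a budget $n=o(p^{3/2})$, one design with $n+O(n^3/p^3)$ entries permits recovery by linear algebra for all ranks with $D(r)\le n$ (Theorem 3). For arbitrary budgets, $(4+o(1))n$ entries suffice (Theorem 2).
4. To serve all ranks with $D(r)\le n$, a Cross may need order $p^{1/3}n$ entries, whatever the recovery method. A design containing a separate Cross for each rank may need order $n\log^2p$ entries (Theorem 6).

Several other lines of work are related. Fiber-based decompositions (Caiafa and Cichocki, 2010; Cai et al., 2021) size their index sets using the rank, or choose them adaptively. Ashraphijuo, Aggarwal and Wang (2019) study conditions for finite and unique completability at a given Tucker rank. Ashraphijuo, Wang and Aggarwal (2017) use such conditions to bound an unknown rank. Algebraic matroids have been used for completion by Király, Theran and Tomioka (2015) and Kahle et al. (2017), and Nicklasson and Tsakiris (2025) give minimal patterns for matrices of a given rank. Temlyakov (2018) constructs point sets that serve many anisotropic trigonometric spaces at once, up to constant factors. To our knowledge, no earlier design attains the degrees of freedom for all Tucker ranks simultaneously.

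Three ideas come from elsewhere. First, consecutive coordinates of a cyclic code form an information set, and a product of cyclic codes of coprime lengths is cyclic (Burton and Weldon, 1965). The matroid form of the first fact is Proposition 1 of Alfarano, Khathuria and Tinani (2021). The coprime case of Theorem 1 is a short application of these facts. Second, the use of fresh generic data to exclude finitely many false solutions follows Tanigawa (2015) and Pimentel-Alarcón, Boston and Nowak (2016). Third, our sweep from a small seed resembles the decoding of spatially coupled codes (Kudekar, Richardson and Urbanke, 2013).

Section 2 introduces the scheme and two recovery algorithms. Section 3 gives the uniqueness results and lower bounds, and Section 4 discusses extensions and limitations. The proofs are in the appendices.

## 2. Helix Tensor Measurements & Completion: Methodology

### 2.1 Basic Notations and Preliminaries

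Throughout, $d\ge3$ and $p_t\ge2$. We write $[a]=\{1,\dots,a\}$, $E=\prod_t[p_t]$ and $N=|E|$. Positive constants $C_d,c_d$ depend only on $d$ and may change between occurrences. For $A\subseteq E$, $\mathbf X_A$ denotes the entries of $\mathbf X$ indexed by $A$.

The matricization $\mathcal M_t(\mathbf X)$ has the mode-$t$ fibers as columns and the mode-$t$ slices as rows. The Tucker rank is $\operatorname{rank}(\mathbf X)=(\operatorname{rank}\mathcal M_t(\mathbf X))_t$. A *rank* always means a vector $r$ with $1\le r_t\le p_t$ and $r_t^2\le\prod_u r_u$. These are the Tucker ranks of nonzero tensors, and they satisfy

$$
D(r)\ge \prod_u r_u,\qquad D(r)\ge r_tp_t. \tag{2.1}
$$

Let $V_r$ be the set of complex tensors

$$
\mathbf X=\mathbf S\times_1U_1\cdots\times_dU_d,\qquad \mathbf S\in\mathbb C^{r_1\times\cdots\times r_d},\quad U_t\in\mathbb C^{p_t\times r_t}. \tag{2.2}
$$

It consists of the tensors of Tucker rank at most $r$, and is an irreducible variety of dimension $D(r)$ (Zhang, 2019, Proposition 1 and Remark 1).

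We call $\mathbf X$ *generic of rank $r$* if it has a representation (2.2) in which the entries of $\mathbf S,U_1,\dots,U_d$ are algebraically independent over $\mathbb Q$. This holds almost surely if these entries are real random variables with a joint density. A generic tensor has Tucker rank exactly $r$.

A design $\boldsymbol\Omega\subseteq E$ *finitely completes rank $r$* if every generic $\mathbf X$ of rank $r$ agrees on $\boldsymbol\Omega$ with only finitely many members of $V_r$. Let $h_{\mathbf X}(A)$ be the transcendence degree of $\mathbb Q(\mathbf X_A)$ over $\mathbb Q$. The following standard facts give our benchmark.

**Proposition 1.** *Let $\mathbf X$ be generic of rank $r$.*

*(a) A tensor $\mathbf Y\in V_r$ is generic of rank $r$ if and only if $h_{\mathbf Y}(E)=D(r)$.*

*(b) A design $\boldsymbol\Omega$ finitely completes rank $r$ if and only if $h_{\mathbf X}(\boldsymbol\Omega)=D(r)$. In particular, it needs at least $D(r)$ entries.*

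A *budget* is an integer $n\ge D(1,\dots,1)$. The largest mode-$t$ rank it allows is

$$
\bar r_t=\max\{r_t:D(r)\le n\}.
$$

By (2.1) and the definition of a rank,

$$
\bar r_t\le\min\{p_t,n/p_t\},\qquad \bar r_t\le\prod_{u\ne t}\bar r_u. \tag{2.3}
$$

### 2.2 Helix Tensor Measurements

Choose pairwise coprime positive integers $q_t\le p_t$, and put $\beta=\prod_t(p_t/q_t)$. Let $\langle\ell\rangle_t\in[q_t]$ be the residue of $\ell$ modulo $q_t$. By the Chinese remainder theorem, the sequence

$$
\gamma(\ell)=(\langle\ell\rangle_1,\dots,\langle\ell\rangle_d),\qquad \ell=1,2,\dots,
$$

visits each point of $\prod_t[q_t]$ once per period. If $q_t=p_t$ for all $t$, the scheme simply reads this sequence.

Otherwise, partition $[p_t]$ into the *block* $[q_t]$ and the *spare* singletons $\{i\}$, $q_t<i\le p_t$. A *cell* $C$ is a product of one part from each mode. Its weight $w(C)$ is the product of its spare indices, with the empty product equal to $1$. Let $\gamma_C(\ell)$ be the point of $C$ whose coordinate in each block mode $t$ is $\langle\ell\rangle_t$. For real $x>0$, define the *Helix*

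$$
H(x)=\bigcup_C\{\gamma_C(\ell):1\le\ell\le x/w(C)\}.
$$

These sets increase with $x$, and

$$
|H(x)|\le x\prod_t\Big(1+\sum_{q_t<i\le p_t}\frac1i\Big)\le\beta x. \tag{2.4}
$$

We write $H_{-t}(x)\subseteq\prod_{u\ne t}[p_u]$ for the same construction with mode $t$ omitted. It also has at most $\beta x$ elements.

**Theorem 1 (Finite completion at every rank).** *The Helix $H(n)$ finitely completes every rank $r$ with $D(r)\le n$. In particular, suppose the $p_t$ are pairwise coprime and $q_t=p_t$. Then for every $r$, the entries $\gamma(1),\dots,\gamma(D(r))$ finitely complete rank $r$, and no smaller design does.*

**Remark 1.** Dimensions that are not coprime cost little. By Lemma 4, one can take $\beta\le1+C_d/p$ for cubical tensors, and $\beta\to1$ whenever $\min_tp_t\to\infty$. For the $121\times145\times121$ images in Zhang (2019), the choice $q=(121,145,119)$ gives $\beta<1.017$.

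### 2.3 Recovery Algorithm – Arbitrary Budgets

The simplest efficient scheme replaces the body of a Cross by a Helix, and uses lower-order Helices to place the arms:

$$
G(n)=H(n)\cup\bigcup_t\big([p_t]\times H_{-t}(\bar r_t)\big).
$$

Here and below, the first factor of such a product occupies mode $t$.

**Algorithm 1 (Completion with long arms).**

1. For each $t$, compute a basis $\hat U_t$ of the span of the mode-$t$ fibers indexed by $H_{-t}(\bar r_t)$.
2. Solve the linear system $(\hat{\mathbf S}\times_1\hat U_1\cdots\times_d\hat U_d)_{H(n)}=\mathbf X_{H(n)}$ for $\hat{\mathbf S}$, and return this decomposition.

**Theorem 2.** *Algorithm 1 recovers every generic tensor with $D(r)\le n$, and*

$$
|G(n)|\le\beta\Big(n+\sum_t\min\{n,p_t^2\}\Big)\le(d+1)\beta n.
$$

The factor $d+1$ improves to $1+o(1)$ when $n\gg\max_tp_t^2$. For small budgets, this scheme pays for the largest possible rank separately in each mode. The next scheme avoids that cost.

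### 2.4 Recovery Algorithm – Small Budgets

The idea is to decide which mode an entry serves only after the rank has been learned. For illustration, take $q=(p,p-1,p-2)$ with $p$ odd. Away from the boundary, lap $m=0,1,\dots$ of the Helix consists of the entries $(i,i+m,i+2m)$. We use the first $r_1$ laps to extend the first factor matrix, the next $r_2$ laps for the second, and the next $r_3$ laps for the third. Each equation involves all three factors. We show that for every split $(r_1,r_2,r_3)$, the equations can be ordered so that only one factor row is unknown at a time.

Assume in general that

$$
\beta\le2,\qquad n\le\tfrac12N^{1/(d-1)}. \tag{2.5}
$$

Fix numbers $\theta_t\in q_t^{-1}\mathbb Z$, not all integers. Number the modes so that $\theta_1\le\cdots\le\theta_d$, and let $\delta=\theta_d-\theta_1$. Lemma 4 provides choices with $\delta\le6N^{-1/(d-1)}$, and with $\delta\le C_d/p^2$ for large cubical tensors. Put

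$$
P=\prod_t\bar r_t,\qquad n'=n+dP,
$$

and define the *seed* indices

$$
I_t=[\bar r_t]\cup\big([p_t]\setminus[q_t]\big)\cup\{i\in[q_t]:\operatorname{dist}(\theta_ti,\mathbb Z)\le2\delta n'\}.
$$

The design $W(n)$ has three parts:

- the entries $\gamma(1),\dots,\gamma(n')$;
- the body $\prod_t[\bar r_t]$;
- for each $t$, the mode-$t$ fibers through $\gamma(1),\dots,\gamma(\bar r_t)$, restricted to the indices $I_t$.

Let $A_t$ be the $|I_t|\times\bar r_t$ matrix formed by these short arms. Note that $W(n)$ increases with $n$.

**Algorithm 2 (Completion by a sweep).**

1. **Seed.** Set $r_t=\operatorname{rank}A_t$ and $\mathbf B=\mathbf X_{[r_1]\times\cdots\times[r_d]}$. Define the rows $I_t$ of a $p_t\times r_t$ matrix $R_t$ by
$$
R_t[I_t,:]=A_t[:,[r_t]]\;A_t[[r_t],[r_t]]^{-1}.
$$
2. **Schedule.** Set $b_0=0$ and
$$
b_t=\sum_{u\le t}r_uq_u,\qquad \tau_t=-\sum_{u<t}(\theta_{u+1}-\theta_u)(b_u+\tfrac12).
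$$
Let $\phi_t(i)\in[0,1)$ be the fractional part of $\theta_ti+\tau_t$.
3. **Sweep.** Visit the pairs $(t,i)$ with $i\notin I_t$ in increasing order of $\phi_t(i)$. Find the row $R_t[i,:]$ from the $r_t$ equations
$$
(\mathbf B\times_1R_1\cdots\times_dR_d)_{\gamma(\ell)}=\mathbf X_{\gamma(\ell)},\qquad b_{t-1}<\ell\le b_t,\quad \langle\ell\rangle_t=i. \tag{2.6}
$$
4. **Output.** Return $\mathbf B,R_1,\dots,R_d$.

In the cubical case, the body and short arms form a small Cross, and Step 1 is the noiseless formula of Zhang (2019).

**Theorem 3 (Exact recovery by the sweep).** *Assume (2.5), and let $\mathbf X$ be generic of any rank $r$ with $D(r)\le n$. When it is reached, each system (2.6) is a nonsingular linear system in the single unknown row $R_t[i,:]$. Algorithm 2 returns a Tucker decomposition of $\mathbf X$ in at most $C_dn(r_1\cdots r_d+\log n)$ arithmetic operations and comparisons. Moreover,*

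$$
|W(n)|\le\beta n+(2d+1)\frac{n^d}{N}+10d\,\delta n^2. \tag{2.7}
$$

With the choices in Lemma 4, this gives $|W(n)|\le(1+o(1))n$ whenever $\min_tp_t\to\infty$ and $n=o(N^{1/(d-1)})$. In the cubical case, $|W(n)|\le n+C_d(n/p)^d$.

**Remark 2.** Theorems 2 and 3 do not need a generic core. Their proofs apply to every $\mathbf S$ of Tucker rank $r$, provided the entries of the $U_t$ are algebraically independent over $\mathbb Q(\mathbf S)$. This includes superdiagonal cores with random factors.

## 3. Theoretical Analysis

We now pass from finitely many completions to a unique one, with no restriction on the rank. Changing one unobserved entry raises each matricization rank by at most one, so competitors of larger rank cannot be excluded in general. When the rank is unknown, the appropriate notion is therefore the following.

A design $\boldsymbol\Omega$ *identifies* $\mathbf X$ if $\mathbf X$ is the unique solution, over all complex tensors, of

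$$
\text{minimize } D(\operatorname{rank}\mathbf Y)\quad\text{subject to}\quad\mathbf Y_{\boldsymbol\Omega}=\mathbf X_{\boldsymbol\Omega}. \tag{3.1}
$$

This program takes no rank or budget as input. Any superset of an identifying design is identifying.

Let $K$ be the union of the $d$ fibers through the corner $(p_1,\dots,p_d)$. Thus $K$ is a Cross sized for rank one. Define

$$
H^+(n)=H(n)\cup K\cup\bigcup_t\big(\{p_t\}\times H_{-t}(2^{d-1}n/p_t)\big).
$$

**Theorem 4 (Uniqueness at every rank).** *Suppose $q_t<p_t$ for all $t$. Then $H^+(n)$ identifies every generic tensor with $D(r)\le n$, and*

$$
|H^+(n)|\le\beta n\Big(1+2^{d-1}\sum_t\frac1{p_t}\Big)+\sum_tp_t. \tag{3.2}
$$

The last term is negligible for large budgets, while Theorem 3 covers small budgets. The two ranges overlap, which gives the main result.

**Theorem 5 (One ordering for all ranks).** *Fix $d\ge3$.*

*(a) If $p_1=\cdots=p_d=p$, there is an explicit ordering of $E$ with the following property. For every rank $r$, with $D=D(r)$, every generic tensor of rank $r$ is identified by an initial segment of length at most*

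$$
D+C_d\Big(\frac Dp+\min\Big\{\Big(\frac Dp\Big)^d,\,p\Big\}\Big)\le\big(1+2C_d\,p^{-1/d}\big)D.
$$

*(b) Along any sequence of dimensions with $\max_tp_t=o(N^{1/(d-1)})$, the same holds with length $(1+o(1))D(r)$, uniformly in $r$.*

For $d=3$, the condition in (b) says that the largest dimension is of smaller order than the product of the other two. By Proposition 1, the leading constant $1$ is optimal even when the rank is known.

The next theorem shows that Cross designs do not have this property. It also shows that the order $d$ cannot be allowed to grow freely.

**Theorem 6 (Lower bounds).** *Let $p_1=\cdots=p_d=p$.*

*(a) Let $1\le k\le p$ be an integer and $n=dkp$. Consider a Cross*

$$
\boldsymbol\Omega=\prod_t\Omega_t\ \cup\ \bigcup_t([p]\times\Xi_t),\qquad \emptyset\ne\Omega_t\subseteq[p],\quad\Xi_t\subseteq\prod_{u\ne t}\Omega_u.
$$

*If it finitely completes every rank with $D(r)\le n$, then $|\boldsymbol\Omega|\ge\min\{k^d,p^{d-1}\}$.*

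*(b) Let $p\ge C_d$ and $n=dp^2$. If a design contains a product set of size $r_1\times\cdots\times r_d$ for every rank with $D(r)\le n$, then it has at least $c_d\,n\log^{d-1}p$ entries.*

*(c) Let $p=2$, $d=2^k$ with $k\ge2$, and $n=2d$. Every design that finitely completes all ranks with $D(r)\le n$ has at least $(n/8)\log_2(d-k+2)$ entries.*

For $d=3$ and $k=\lceil p^{2/3}\rceil$, part (a) gives a loss of order $p^{1/3}$. Part (b) applies to any union of Crosses that includes, for each rank, a body large enough for Theorem 1 of Zhang (2019).

## 4. Discussions: Extensions to Other Tensor Formats

Theorem 1 uses only that the Tucker model is irreducible and is unchanged when the indices within each mode are permuted. Its proof therefore applies to any irreducible variety defined over $\mathbb Q$ with this symmetry, with its dimension in place of $D(r)$. Examples are the Zariski closures of the CP, tensor-train, hierarchical Tucker and tensor-ring models. For pairwise coprime dimensions, the same sequence $\gamma(1),\gamma(2),\dots$ thus gives a smallest finitely completing design for each of these formats at every rank.

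Three questions remain open.

First, our results assume generic tensors and exact observations. Once the ranks are fixed, Algorithm 2 is a rational function of the data and is Lipschitz near a generic input. We have no uniform bound on its condition number, and errors may accumulate during the sweep. We therefore claim no analogue of the noisy guarantees of Zhang (2019).

Second, for cubical tensors with $p^{d/(d-1)}\lesssim n\lesssim p^2$, our polynomial-time guarantee uses up to $(d+1+o(1))n$ entries. In this range we attain the constant $1$ only through (3.1).

Third, we do not know whether, for coprime dimensions, the first $D(r)+1$ entries of the Helix alone identify a generic tensor.

## Appendix A. Proofs

Lemmas 1–4 are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

Since $V_r$ is the image of the polynomial map (2.2), a polynomial over $\mathbb Q$ vanishes at a generic tensor exactly when it vanishes on $V_r$. Hence generic tensors have transcendence degree $D(r)$.

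Conversely, let $\mathbf Y\in V_r$ have transcendence degree $D(r)$. The prime ideal of rational polynomials vanishing at $\mathbf Y$ contains that of $\mathbf X$ and has the same dimension, so the two are equal. Thus $\mathbf X_e\mapsto\mathbf Y_e$ defines a field isomorphism $\mathbb Q(\mathbf X)\to\mathbb Q(\mathbf Y)$. It extends to an embedding of $\mathbb Q(\mathbf S,U_1,\dots,U_d)$ into $\mathbb C$, because $\mathbb C$ is algebraically closed and has infinite transcendence degree. The images of the parameters show that $\mathbf Y$ is generic. This proves (a).

Suppose $h_{\mathbf X}(\boldsymbol\Omega)=D(r)$. Every completion $\mathbf Y\in V_r$ then has transcendence degree $D(r)$, and the above isomorphism fixes $\mathbb Q(\mathbf X_{\boldsymbol\Omega})$. Each $\mathbf Y_e$ is therefore a root of the minimal polynomial of $\mathbf X_e$ over this field, leaving finitely many choices.

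If $h_{\mathbf X}(\boldsymbol\Omega)<D(r)$, the projection of $V_r$ to the coordinates $\boldsymbol\Omega$ has image of dimension less than $D(r)$. By the fiber dimension theorem, all its nonempty fibers have positive dimension. $\square$

### A.2 Proof of Theorem 1

By Lemma 3(a), $h_{\mathbf X}$ is exchangeable, and its total rank is $D(r)\le n$. Lemma 2 gives $h_{\mathbf X}(H(n))=D(r)$. Apply Proposition 1(b). $\square$

### A.3 Proof of Theorem 2

The column matroid of $\mathcal M_t(\mathbf X)$ is exchangeable by Lemma 3(b), and has rank $r_t\le\bar r_t$. By Lemma 2, the observed fibers span its column space. Thus $\hat U_t$ and $U_t$ have the same span, and the system in Step 2 has a solution representing $\mathbf X$.

The row matroid of $U_1\otimes\cdots\otimes U_d$ is exchangeable by Lemma 3(c), and has rank $\prod_tr_t\le n$. By Lemma 2, its rows indexed by $H(n)$ form a matrix of full column rank. The solution is therefore unique. The size bound follows from (2.3) and (2.4). $\square$

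### A.4 Proof of Theorem 3

*(Step 1: Elementary bounds.)* By (2.3) and (2.5),

$$
\bar r_t\le\frac{n^{d-1}p_t}{N}\le\frac{p_t}4\le q_t,\qquad \bar r_t^2\le P\le\frac{n^d}{N}\le2^{1-d}n.
$$

Consequently $n'\le2n$, and

$$
b_d\le\sum_tr_tp_t\le D(r)+\sum_tr_t^2\le n'.
$$

All entries in (2.6) are thus observed.

If $\delta n'\ge1/4$, then $I_t=[p_t]$ for all $t$ and the sweep is empty. If $\delta n'<1/4$, no $\theta_t$ is an integer. Otherwise, a nonintegral $\theta_u$ would give $\delta\ge1/q_u\ge1/n$. Since $q_t^{-1}\mathbb Z\cap q_u^{-1}\mathbb Z=\mathbb Z$ for $t\ne u$, in this case we have $\theta_1<\cdots<\theta_d$.

*(Step 2: Independent fibers.)* Let $a$ be coprime to $q_u$ for every $u\ne t$. We claim that for any $\ell$, the mode-$t$ fibers through

$$
\gamma(\ell),\ \gamma(\ell+a),\ \dots,\ \gamma(\ell+(r_t-1)a) \tag{A.1}
$$

are linearly independent.

Since $q_u\ge r_u$, each $U_u[[q_u],:]$ has full column rank. The columns of $\mathcal M_t(\mathbf X)$ indexed by $\prod_{u\ne t}[q_u]$ therefore have rank $r_t$. Adding $a$ modulo $q_u$ in each coordinate permutes this index set in a single cycle. By Lemma 3(b), it preserves the column matroid. Lemma 1 proves the claim.

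*(Step 3: The seed.)* Put $T_t=U_t[[r_t],:]$, which is invertible, and $R_t^*=U_tT_t^{-1}$. Restricting (2.2) to $\prod_t[r_t]$ gives the tensor $\mathbf B=\mathbf S\times_1T_1\cdots\times_dT_d$. Hence

$$
\mathbf X=\mathbf B\times_1R_1^*\cdots\times_dR_d^*.
$$

The mode-$t$ fiber through $\gamma(\ell)$ equals $R_t^*g_{t,\ell}$, where $g_{t,\ell}\in\mathbb C^{r_t}$ is the contraction of $\mathbf B$ with the rows $R_u^*[\langle\ell\rangle_u,:]$, $u\ne t$.

By (A.1) with $a=1$, the vectors $g_{t,1},\dots,g_{t,r_t}$ are independent. Also $[r_t]\subseteq I_t$, and $R_t^*[[r_t],:]$ is the identity. Thus $A_t$ has rank $r_t$, and its leading $r_t\times r_t$ block is $(g_{t,1},\dots,g_{t,r_t})$. The first step of the algorithm returns the true ranks and the rows $R_t^*[I_t,:]$.

*(Step 4: The sweep.)* Assume $\delta n'<1/4$, and set $f_t(x)=\theta_tx+\tau_t$. Then $|\tau_t|\le\delta n'$, and for $v<d$,

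$$
f_{v+1}(x)-f_v(x)=(\theta_{v+1}-\theta_v)(x-b_v-\tfrac12).
$$

For an integer $\ell\in(b_{t-1},b_t]$, this difference is positive when $v<t$ and negative when $v\ge t$. Moreover, $|\ell-b_v-\frac12|\le n'$. Summing gives

$$
0<f_t(\ell)-f_u(\ell)\le\delta n'\qquad(u\ne t). \tag{A.2}
$$

Let $i\notin I_t$. Then $i\in[q_t]$ and $\operatorname{dist}(f_t(i),\mathbb Z)>\delta n'$, so $\phi_t(i)>\delta n'$. Since $\theta_uq_u\in\mathbb Z$, we have $f_u(\ell)\equiv\phi_u(\langle\ell\rangle_u)\pmod1$ for every $u$. For each $\ell$ in (2.6) and each $u\ne t$, (A.2) now gives

$$
\phi_u(\langle\ell\rangle_u)=\phi_t(i)-\big(f_t(\ell)-f_u(\ell)\big)<\phi_t(i).
$$

The equality holds because both sides are congruent modulo $1$ and lie in $[0,1)$.

Every other row occurring in (2.6) is therefore a seed row or has been visited earlier. By induction these rows are correct, so the system reads

$$
R_t[i,:]\,g_{t,\ell}=\mathbf X_{\gamma(\ell)}.
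$$

The indices $\ell$ form a progression of length $r_t$ and step $q_t$. By (A.1) with $a=q_t$, the system is nonsingular. Its solution is $R_t^*[i,:]$.

*(Step 5: Size and cost.)* Suppose $\delta n'<1/4$, and let $o_t$ be the reduced denominator of $\theta_t$. For $u\ne t$ we have $\delta\ge|\theta_t-\theta_u|\ge1/(o_tq_u)$, so $1/o_t\le\delta n'$.

As $i$ ranges over $[q_t]$, the number $\theta_ti$ takes each value in $o_t^{-1}\mathbb Z/\mathbb Z$ exactly $q_t/o_t$ times. The last set in the definition of $I_t$ thus has size at most

$$
q_t(4\delta n'+1/o_t)\le5\delta n'q_t.
$$

The bound $5\delta n'q_t$ is trivial if $\delta n'\ge1/4$. Using $\bar r_t\le n/p_t$ and $\sum_t(p_t-q_t)/p_t\le\beta-1$, we obtain

$$
\sum_t\bar r_t|I_t|\le dP+(\beta-1)n+10d\,\delta n^2.
$$

Adding $n'+P$ proves (2.7).

Gaussian elimination on $A_t$ costs $O(p_t\bar r_tr_t)=O(nr_t)$. Sorting costs at most $C_dn\log n$. Forming and solving one system (2.6) costs at most $C_dr_t\prod_ur_u$, since $r_t^2\le\prod_ur_u$. There are at most $p_t$ systems in mode $t$, and $p_tr_t\le n$. $\square$

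### A.5 Proof of Theorem 4

The size bound follows from (2.4). Let $\mathbf X$ be generic of rank $r$, with $D(r)\le n$. Suppose $\mathbf Y$ agrees with it on $H^+(n)$ and has rank $r'$ with $D(r')\le D(r)$. We show that $\mathbf Y=\mathbf X$.

*(Step 1: The competitor is generic.)* By the proof of Theorem 1,

$$
D(r')\ge h_{\mathbf Y}(E)\ge h_{\mathbf Y}(H(n))=h_{\mathbf X}(H(n))=D(r).
$$

So $D(r')=D(r)$, and $\mathbf Y$ is generic of rank $r'$ by Proposition 1(a). Lemma 2 now applies to both tensors. For every box $B=\prod_t[a_t]$ with $q_t\le a_t\le p_t$, both $\mathbf X_B$ and $\mathbf Y_B$ are algebraic over their common entries on $H(n)\cap B$. Hence

$$
\mathbb Q(\mathbf X_B)\text{ and }\mathbb Q(\mathbf Y_B)\text{ have the same algebraic closure in }\mathbb C. \tag{A.3}
$$

Since $q_t<p_t$, this applies to the boxes

$$
B^t=[p_t-1]\times\prod_{u\ne t}[p_u],\qquad B_t=[p_t]\times\prod_{u\ne t}[p_u-1].
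$$

Fix algebraically independent parameters for $\mathbf X$, and let $z_u$ be the last row of $U_u$. For $T\subseteq[d]$, let $\mathbb F_T$ be the algebraic closure of the field generated by all parameters except the $z_u$, $u\in T$. We will use the following observation.

> $(*)$ Suppose a vector is a polynomial in the coordinates of $z_u$, $u\in T$, with coefficient vectors over $\mathbb F_T$. If it lies in a subspace spanned by vectors over $\mathbb F_T$, then all its coefficient vectors lie in that subspace.

Indeed, the subspace is cut out by linear forms over $\mathbb F_T$, and the coordinates of these $z_u$ are algebraically independent over $\mathbb F_T$.

*(Step 2: The ranks agree.)* Write $\mathcal M_t(\mathbf X)=U_tL_t$. The matrix $L_t$ has full row rank $r_t$ and entries in $\mathbb F_{\{t\}}$. The entries $\mathbf X_{B^t}$ lie in $\mathbb F_{\{t\}}$, while the last slice $z_tL_t$ has transcendence degree $r_t$ over that field. Therefore

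$$
h_{\mathbf X}(E)-h_{\mathbf X}(B^t)\ge r_t.
$$

If $r_t<p_t$, equality holds, because the last slice is a linear combination of the first $r_t$ slices. In all cases,

$$
r_t=\min\{p_t,\ h_{\mathbf X}(E)-h_{\mathbf X}(B^t)\}.
$$

The same formula holds for $\mathbf Y$ and $r'$. By (A.3), $r'=r$.

*(Step 3: The column spaces agree in all but at most one mode.)* Put $\tilde r_u=\min\{r_u,p_u-1\}\ge1$. Call mode $t$ *exceptional* if

$$
\prod_{u\ne t}\tilde r_u<r_t<p_t.
$$

Two exceptional modes $t,u$ would satisfy both $r_t>\tilde r_u=r_u$ and $r_u>r_t$. So there is at most one.

Let $t$ be nonexceptional. We claim that $\mathcal M_t(\mathbf X)$ and $\mathcal M_t(\mathbf Y)$ have the same column space. This is clear if $r_t=p_t$.

Otherwise $r_t\le\prod_{u\ne t}\tilde r_u$. The Kronecker product of the matrices $U_u[[p_u-1],:]$, $u\ne t$, has rank $\prod_{u\ne t}\tilde r_u$. The entries of $\mathcal M_t(\mathbf S)$ are algebraically independent over the factors, so $\mathcal M_t(\mathbf X_{B_t})$ has rank $r_t$. The same is true for the generic tensor $\mathbf Y$. Thus the fibers of $\mathbf Y_{B_t}$ span the column space of $\mathcal M_t(\mathbf Y)$. By (A.3), they have entries in $\mathbb F_{[d]\setminus\{t\}}$.

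Since the tensors agree on $K$, that column space contains the corner fiber of $\mathbf X$,

$$
U_t\,\mathcal M_t(\mathbf S)\bigotimes_{u\ne t}z_u^\top.
$$

By $(*)$ it contains every column of $U_t\mathcal M_t(\mathbf S)$. These columns span the column space of $\mathcal M_t(\mathbf X)$. Both spaces have dimension $r_t$, which proves the claim.

*(Step 4: In an exceptional mode, the row spaces agree.)* Let $t$ be exceptional. By Step 3, all mode-$t$ slices of both tensors lie in the column space of $\bigotimes_{u\ne t}U_u$. Since $r_u\le2\tilde r_u$, this space has dimension

$$
\prod_{u\ne t}r_u<2^{d-1}r_t\le2^{d-1}n/p_t.
$$

By Lemmas 2 and 3(c), its members are determined by their values on $H_{-t}(2^{d-1}n/p_t)$. Hence the last mode-$t$ slices of $\mathbf X$ and $\mathbf Y$ coincide, and the row space of $\mathcal M_t(\mathbf Y)$ contains $z_tL_t$.

As $r_t<p_t$, this row space is spanned by the first $p_t-1$ rows. By (A.3), these have entries in $\mathbb F_{\{t\}}$. By $(*)$, the row space contains all rows of $L_t$. Comparing dimensions, it equals the row space of $\mathcal M_t(\mathbf X)$.

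*(Step 5: Conclusion.)* In each mode $t$, the two matricizations share an $r_t$-dimensional column space or row space. Therefore $\mathbf X+\lambda(\mathbf Y-\mathbf X)\in V_r$ for every $\lambda\in\mathbb C$. All these tensors agree on $H(n)$. By Theorem 1 there are only finitely many of them, so $\mathbf Y=\mathbf X$. $\square$

### A.6 Proof of Theorem 5

We may assume that the dimensions are large. In (a), bounded $p$ is covered by increasing $C_d$. In (b), put $p_{\max}=\max_tp_t$ and $\kappa=p_{\max}/N^{1/(d-1)}\to0$. Since $N\le p_{\max}^{d-1}\min_tp_t$, we have $\min_tp_t\to\infty$.

Choose $q_t<p_t$ and $\theta_t$ by Lemma 4. Set

$$
n_0=\lfloor p^{1+1/d}\rfloor\ \text{ in (a)},\qquad n_0=\lfloor p_{\max}/\sqrt\kappa\rfloor\ \text{ in (b)}.
$$

For large dimensions, $n_0$ is a budget satisfying (2.5). Define

$$
\boldsymbol\Omega(n)=\begin{cases}H(n)\cup W(n),&n\le n_0,\\ H^+(n)\cup W(n_0),&n>n_0.\end{cases}
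$$

These sets increase and eventually equal $E$. Order the entries by their first appearance, breaking ties lexicographically. Each $\boldsymbol\Omega(n)$ is then an initial segment.

We claim that $\boldsymbol\Omega(n)$ identifies every generic $\mathbf X$ with $D(r)\le n$. For $n>n_0$, this is Theorem 4. For $n\le n_0$, take a competitor $\mathbf Y$ with $D(\operatorname{rank}\mathbf Y)\le D(r)$. It is generic by Step 1 of Section A.5, which uses only $H(n)$. Algorithm 2 receives the same input from both tensors and recovers each of them. Hence $\mathbf Y=\mathbf X$.

It remains to count. For $n\le n_0$, both $H(n)$ and $W(n)$ contain $\gamma(1),\dots,\gamma(n)$. These points are distinct because $n\le N/2\le\prod_tq_t$. Thus

$$
|\boldsymbol\Omega(n)|\le\begin{cases}\beta n+|W(n)|-n,&n\le n_0,\\ |H^+(n)|+|W(n_0)|-n_0,&n>n_0.\end{cases}
$$

In (a), we have $\beta\le1+C_d/p$, $\delta\le C_d/p^2$ and $n\ge p$. By (2.7) and (3.2), the excess $|\boldsymbol\Omega(n)|-n$ is at most $C_d(n/p)^d$ for $n\le n_0$, and at most $C_d(n/p+p)$ otherwise. Take $n=D(r)$. The final inequality in (a) follows from $\min\{x^d,p\}\le xp^{1-1/d}$.

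In (b), we have $n_0/N^{1/(d-1)}\le\sqrt\kappa$, and $p_{\max}/n\le\sqrt\kappa$ for $n>n_0$. The same bounds give, for every budget $n$,

$$
\frac{|\boldsymbol\Omega(n)|}{n}\le1+C_d\Big(\beta-1+\sqrt\kappa+\frac1{\min_tp_t}\Big)=1+o(1).\qquad\square
$$

### A.7 Proof of Theorem 6

(a) Suppose $|\Omega_t|<p$ and $|\Omega_u|<k$ for some $t\ne u$. Take $r_t=r_u=k$ and all other ranks equal to $1$. Then $D(r)\le dkp$. A generic tensor of this rank is the outer product of $d-2$ vectors and a rank-$k$ matrix $M$, whose rows and columns correspond to modes $t$ and $u$.

Fix $i\notin\Omega_t$. Every observed entry with mode-$t$ index $i$ has its mode-$u$ index in $\Omega_u$. Since $|\Omega_u|<k$, the row space of $M$ contains a nonzero vector vanishing on $\Omega_u$. Adding multiples of it to row $i$ gives infinitely many completions, a contradiction.

Thus either all $|\Omega_u|\ge k$, or $d-1$ of these sets equal $[p]$. The body alone has the stated size.

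(b) Compress the design in mode $t$ by moving the observed positions in each mode-$t$ fiber to the start of that fiber. This preserves its size. If the design contained $\prod_u\Omega_u$, the compressed design contains the same product with $\Omega_t$ replaced by $[\,|\Omega_t|\,]$. After one compression in each mode, it contains $\prod_t[r_t]$, and hence the point $r$, for every rank with $D(r)\le n$. It suffices to count these ranks.

Let $\varepsilon=1/(6(d-1))$. Choose integers

$$
r_1,\dots,r_{d-1}\in[p^{2/d-\varepsilon},p^{2/d}],\qquad r_d\in[L/2,L],\qquad L=p^2\Big/\prod_{t<d}r_t.
$$

All coordinates are at most $p^{5/6}$, and their product lies in $[p^2/2,p^2]$. For large $p$, each such vector is therefore a rank, with $D(r)\le p^2+dp^2/4\le n$. There are at least $L/4$ choices for $r_d$. The total number is at least

$$
\frac{p^2}4\Big(\sum_{p^{2/d-\varepsilon}\le j\le p^{2/d}}\frac1j\Big)^{d-1}\ge c_d\,p^2\log^{d-1}p.
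$$

(c) Take rank $2$ in any $k$ modes and rank $1$ elsewhere. Then $D(r)=2^k+d-k\le n$. Each of the $2^k$ index patterns on these modes must occur in the design, since otherwise an entry of the order-$k$ factor can be changed freely.

We finish with the classical counting argument for such families (see Kleitman and Spencer, 1973). Fix a pattern on the first $k-2$ modes, and list the observed indices with that pattern as the rows of an array. Its remaining $d-k+2$ binary columns must be distinct, so it has at least $\log_2(d-k+2)$ rows. Sum over the $2^{k-2}=n/8$ patterns. $\square$

## Appendix B. Technical Lemmas

For a matroid rank function $h$, write $h(A\mid F)=h(A\cup F)-h(F)$. This quantity is nonincreasing in $F$, and equals $0$ or $1$ when $A$ is a singleton. We say that $F$ *spans* $A$ if $h(A\mid F)=0$. Linear rank and transcendence degree are both matroid rank functions. A rank function on $\prod_t[p_t]$ is *exchangeable* if it is invariant under separate permutations of the sets $[p_t]$.

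The first lemma is a relative form of Proposition 1 of Alfarano, Khathuria and Tinani (2021).

**Lemma 1.** *Let $\sigma$ be a permutation preserving $h$. Let $F$ be a $\sigma$-invariant set, $C$ an orbit of $\sigma$, and $k=h(C\mid F)$. For every $e\in C$, the set $F\cup\{\sigma e,\dots,\sigma^ke\}$ spans $C$.*

The second lemma holds for any number of modes, so it also applies to $H_{-t}$.

**Lemma 2.** *Let $h$ be exchangeable with $h(E)\le x$. For every box $B=\prod_t[a_t]$ with $q_t\le a_t\le p_t$, the set $H(x)\cap B$ spans $B$.*

**Lemma 3.** *For a generic tensor (2.2), the following rank functions are exchangeable: (a) $h_{\mathbf X}$; (b) the linear rank of sets of columns of $\mathcal M_t(\mathbf X)$; (c) the linear rank of sets of rows of $\bigotimes_{u\in T}U_u$, for any nonempty $T\subseteq[d]$.*

**Lemma 4.** *Fix $d$.*

*(a) If $\min_tp_t\to\infty$, there are pairwise coprime $q_t<p_t$ with $\beta\to1$.*

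*(b) If $\beta\le2$, there are $\theta_t\in q_t^{-1}\mathbb Z$, not all integers, with $\delta\le6N^{-1/(d-1)}$.*

*(c) If $p_t=p\ge C_d$ for all $t$, one can choose $q_t<p$ and $\theta_t$ with $\beta\le1+C_d/p$ and $\delta\le C_d/p^2$.*

### B.1 Proofs of Technical Lemmas

**Proof of Lemma 1.** Put $e_j=\sigma^je$ and $a_j=h(e_j\mid F\cup\{e_1,\dots,e_{j-1}\})\in\{0,1\}$. Monotonicity and invariance give

$$
a_{j+1}\le h(e_{j+1}\mid F\cup\{e_2,\dots,e_j\})=a_j.
$$

Since $\sum_{j\ge1}a_j=k$, we have $a_j=0$ for all $j>k$. $\square$

**Proof of Lemma 2.** Let $C$ be a cell with spare indices $i_t$ in the modes $t\in T$. Put

$$
B_C=\prod_{t\in T}[i_t]\times\prod_{t\notin T}[q_t],\qquad F=B_C\setminus C.
$$

Fixing the coordinates in $T$ partitions $B_C$ into $w=w(C)$ parallel sets $C_1,\dots,C_w$, one of which is $C$. Permutations of the sets $[i_t]$ preserve $B_C$ and act transitively on these parts. Therefore

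$$
x\ge h(B_C)=\sum_{j=1}^wh(C_j\mid C_1\cup\cdots\cup C_{j-1})\ge\sum_{j=1}^wh(C_j\mid B_C\setminus C_j)=w\,h(C\mid F).
$$

Let $\sigma$ shift $[q_t]$ cyclically in each mode $t\notin T$ and fix all other indices. It preserves $h$ and $F$. It maps $\gamma_C(\ell)$ to $\gamma_C(\ell+1)$, and $C$ is a single orbit by coprimality. Since $h(C\mid F)\le x/w(C)$, Lemma 1 shows that $F\cup(H(x)\cap C)$ spans $C$.

The set $F$ is a union of cells $C'$ with $B_{C'}\subsetneq B_C$. By induction on $|B_C|$, it follows that $H(x)\cap B_C$ spans $B_C$. Finally, $B$ is a union of boxes $B_C$. $\square$

**Proof of Lemma 3.** The parameters are algebraically independent, so permuting the rows of the factor matrices induces an automorphism of the field they generate. This automorphism permutes the entries in (a), and the rows in (c), according to the given permutations. If $U_t$ is left fixed, it does the same to the columns in (b). Field automorphisms preserve transcendence degree and the vanishing of minors. $\square$

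**Proof of Lemma 4.** (a) For each fixed $\varepsilon>0$, the prime number theorem shows that every interval $((1-\varepsilon)p_t,p_t)$ eventually contains at least $d$ primes. Choose distinct primes from these intervals, and let $\varepsilon$ tend to zero slowly.

(b) Let $Q=\prod_tq_t\ge N/2>1$ and $m=\lceil Q^{1/(d-1)}\rceil-1$. Then $m^{d-1}<Q$ and $m\ge Q^{1/(d-1)}/2$. Map each $k\in\prod_t[q_t]$ to

$$
(k_t/q_t-k_d/q_d)_{t<d}\ \bmod 1\ \in[0,1)^{d-1}.
$$

Partition the unit cube into $m^{d-1}$ half-open cubes of side $1/m$. Two distinct vectors $k,k'$ map into the same cube. The numbers $\theta_t=(k_t-k_t')/q_t$ are not all integers. After adding integers to them, we have $|\theta_t-\theta_d|<1/m$ for all $t$. Hence

$$
\delta<2/m\le4Q^{-1/(d-1)}\le6N^{-1/(d-1)}.
$$

(c) Take the $d$ largest integers below $p$ that are congruent to $1$ modulo $d!$. A prime dividing two of them divides $j\cdot d!$ for some $1\le j<d$. It then divides $d!$, which is impossible. These integers are thus pairwise coprime, and they lie within $d\cdot d!$ of $p$. Taking $\theta_t=1/q_t$ gives both bounds. $\square$
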